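# When Discriminative Learning of a Correct Bayesian Network Model Is Free of Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional likelihood of a Bayesian network classifier is usually maximized by local search. Wettig et al. gave a structural condition that rules out bad local optima for all data. We determine exactly how far it can be weakened when the true conditional distribution of the class lies in the model. We assume finite variables, complete data and positive parameters. A *trap* is a component of a superlevel set of the expected conditional log-likelihood on which that function stays bounded away from its maximum.

With two classes, a structure never has traps under a correct model if and only if it arises from one satisfying the condition of Wettig et al. by repeatedly adding a child of the class whose parents include the whole current Markov blanket. With more classes, the structure must either satisfy their condition or have all its children added in this way. Where the two-class criterion fails, there are traps that no continuous reparametrization removes. We also construct binary networks that generate the data themselves, have Bayes error near zero, and have a trap in which every classifier is about as bad as a coin flip.

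## 1 Introduction

Classification uses only the conditional distribution of the class given the attributes. It is therefore natural to fit a Bayesian network classifier by conditional likelihood [Friedman et al., 1997; Greiner and Zhou, 2002]. There is generally no closed-form solution, so one needs to know when local search can be trusted.

Wettig et al. [2003] showed that under their 'Condition 1', which includes Naive Bayes and its tree-augmented version, the problem is a logistic regression and has no bad local optima. They also gave data for which the network $Y\to X_1\leftarrow Z$ has several separated local suprema. Roos et al. [2005] developed these results further, and Guo et al. [2005] studied the same renormalization for margin maximization. All of this work concerns arbitrary data.

In the three-node counterexample, the class $Y$ is a copy of $Z$ and $X_1$ is noise. The network cannot express this relationship. One may therefore suspect that the wrong model causes the trouble, and that a correct model would make Condition 1 unnecessary.

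Our main result (Theorems 1 and 2) settles this for every structure and every choice of finite ranges. Correctness does remove the traps of the three-node network, and of an infinite family of other structures that violate Condition 1. We characterize this family. It is strictly larger for two classes than for three or more, and it does not depend on the ranges of the attributes.

Our second result (Theorem 3) shows that traps can remain under the stronger assumption that the whole joint distribution factorizes according to the network. They can be no better than guessing, up to an arbitrarily small margin, while the true classifier is almost perfect.

The analogous question for Gaussian mixtures was posed by Srebro [2007] and answered by Jin et al. [2016], who found arbitrarily bad local maxima. Those models have a hidden variable, whereas here everything is observed. Our traps are a version of the spurious valleys of Venturi et al. [2018], and excluding them by monotone paths follows that paper and Freeman and Bruna [2017]. We know of no earlier characterization for correct Bayesian network classifiers.

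Section 2 gives the definitions and Section 3 a tool for producing traps. Section 4 states the results and Section 5 discusses their limits. The theorems are proved in Appendix A.

## 2 Bayesian Networks and Correct Models

Let $\mathcal B$ be a directed acyclic graph on a class variable $Y\in\{0,\dots,K-1\}$, $K\ge2$, and some attributes. Each attribute has finitely many values $0,1,\dots$, and at least two.

Let $X_1,\dots,X_M$ be the children of $Y$, and let $A_j$ be the set of parents of $X_j$ other than $Y$. The *families* are the sets $F_j=A_j\cup\{X_j\}$ and the set $F_0$ of parents of $Y$. We only use numberings in which $X_j\notin F_i$ for $i<j$; any topological order gives one. An *input* $x$ is a configuration of the Markov blanket $F_0\cup\dots\cup F_M$.

Let $\Theta$ be the space of strictly positive probability tables for $Y$ and its children. The model $\mathcal M$ consists of the conditional distributions

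$$P_\theta(y\mid x)\ \propto\ \theta_0(y\mid x_{F_0})\prod_{j=1}^M\theta_j(x_j\mid x_{A_j},y),\qquad\theta\in\Theta. \tag{1}$$

Call $X_j$ *covered* if $A_j\subseteq F_i$ for some $i<j$.

**Condition 1** [Wettig et al., 2003]. Every child of $Y$ is covered.

The original formulation also requires $i=0$ or $X_i\in A_j$. When all children are covered, the least $i$ with $A_j\subseteq F_i$ has this property, since otherwise $A_j\subseteq A_i\subseteq F_{i'}$ for some $i'<i$. So the formulations agree.

Theorem 3 of Wettig et al. states that, under Condition 1, $\mathcal M$ contains every conditional distribution proportional to a product of positive factors $\phi_j(y,x_{F_j})$, $j=0,\dots,M$. We also use the procedure behind it. For $j=M,\dots,1$, divide $\phi_j$ by its sum over $x_j$, and multiply an earlier $\phi_i$ with $A_j\subseteq F_i$ by that sum. Finally normalize $\phi_0$ over $y$. This *renormalization* is continuous, preserves the conditional distribution, and leaves probability tables unchanged.

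A set $I$ of children is *closed* if it contains every child of $Y$ that is a parent of one of its members. Keeping only $\theta_0$ and the factors of $I$ in (1) gives a *submodel* $P^I_\theta$. The next lemma is the familiar fact that a prior is an average of posteriors, together with its converse [Aumann and Maschler, 1995].

**Lemma 1.** *(a) If $I$ is closed, then $P_\theta^I(\cdot\mid x)$ is a convex combination of the distributions $P_\theta(\cdot\mid x')$ with $x'$ differing from $x$ only at children outside $I$.*

*(b) Let $\pi=\sum_v\alpha_vp_v$, where $\alpha$ and the $p_v$ are positive probability vectors. The table $\theta(v\mid y)=\alpha_vp_v(y)/\pi(y)$ turns the prior $\pi$ into the posteriors $p_v$.*

*Proof.* For (a), sum the product in (1) over the children outside $I$, in reverse order. Part (b) is Bayes' rule. ∎

A *correct source* is a distribution $Q(x)P^*(y\mid x)$ with $P^*\in\mathcal M$ and $Q$ an arbitrary positive distribution on inputs. Maximizing the expected conditional log-likelihood is the same as minimizing the regret

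$$R(P)=\sum_xQ(x)\,\mathrm{KL}\big(P^*(\cdot\mid x)\,\|\,P(\cdot\mid x)\big),$$

whose minimum is zero. We write $R(\theta)$ for $R(P_\theta)$.

**Definition 1.** A *trap* is a connected component of a set $\{\theta\in\Theta:R(\theta)<\kappa\}$ on which $\inf R>0$. An *intrinsic trap* is defined in the same way with $\mathcal M$ in place of $\Theta$.

A trap is a nonempty open set that no continuous ascent of the likelihood can leave. We use components because the best value in a trap may be approached only at the boundary of $\Theta$. An intrinsic trap gives a trap in every continuous parametrization of $\mathcal M$: the component of any preimage point maps into it.

**Remark.** Traps persist in large samples. If every cell frequency is within a factor $1\pm\delta$ of its probability, the empirical log-loss is within the same factor of the expected log-loss, uniformly on $\Theta$. For small $\delta$, a given trap therefore contains a component of an empirical sublevel set on which the empirical loss stays bounded away from its infimum.

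## 3 The Two-Class Model Viewed as a Cone

For $K=2$ we identify $P$ with its log-odds $f(x)=\ln\frac{P(1\mid x)}{P(0\mid x)}$; compare the polynomial representations of Varando et al. [2015]. Let $C$ be the resulting set of functions. Call a vector *balanced* if it is zero or has both a positive and a negative entry. Call it *weakly balanced* if its minimum is at most zero and its maximum at least zero.

**Lemma 2.** *The set $C$ consists of the functions*

$$f(x)=r_0(x_{F_0})+\sum_{j=1}^Mr_j(x_j;x_{A_j}) \tag{2}$$

*with $r_0$ arbitrary and every row $r_j(\cdot\,;u)$ balanced. Its closure $\overline C$ is obtained by allowing weakly balanced rows. The restriction of $\overline C$ to any set of inputs is closed.*

*Proof.* A row $r$ is the log-ratio of two positive probability vectors exactly when $\sum_v\alpha_ve^{r(v)}=1$ for some positive probability vector $\alpha$. This holds exactly when $r$ is balanced.

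Weakly balanced rows are limits of balanced ones. Choosing in each row an entry to be nonpositive and an entry to be nonnegative expresses the resulting functions as a finite union of polyhedral cones. Such a union is closed, and so are its linear images. ∎

We will often use the fact that a constant weakly balanced row is zero.

Our traps come from sets of inputs that the model can fit in two separated ways. For any $K$, let $\overline{\mathcal M}$ be the closure of $\mathcal M$ in the compact space of all conditional distributions.

**Definition 2.** A *fork* consists of a nonempty set $\Omega$ of inputs, an input $x^\circ$, and two distributions $P^+,P^-\in\mathcal M$ that agree on $\Omega$, such that

- $P^-(0\mid x^\circ)<\frac12<P^+(0\mid x^\circ)$, and
- no $P\in\overline{\mathcal M}$ that agrees with them on $\Omega$ has $P(0\mid x^\circ)=\frac12$.

**Proposition 1.** *If $\mathcal M$ has a fork, then some correct source has an intrinsic trap.*

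*Proof.* Take $P^*=P^+$. Let $Q_\varepsilon$ mix the uniform distributions on $\Omega$ and on all inputs with weights $1-\varepsilon$ and $\varepsilon$, and let $R_\varepsilon$ be the regret.

On the compact set $H=\{P\in\overline{\mathcal M}:P(0\mid x^\circ)=\frac12\}$, the function $R_0$ is positive and lower semicontinuous. It is therefore at least $2\kappa$ for some $\kappa>0$. For small $\varepsilon>0$ we have $R_\varepsilon\ge\kappa$ on $H$ and $R_\varepsilon(P^-)<\kappa$.

The component of $\{R_\varepsilon<\kappa\}$ containing $P^-$ misses $H$, so $P(0\mid x^\circ)<\frac12$ throughout it. The term of $R_\varepsilon$ at $x^\circ$ is then bounded away from zero. ∎

## 4 Main Results

Call $X_j$ *full* if $A_j\supseteq F_0\cup\dots\cup F_{j-1}$. A full child may also have parents that occur in no earlier family.

**Condition 2.** For some numbering and some $m\in\{0,\dots,M\}$, the children $X_1,\dots,X_m$ are covered and $X_{m+1},\dots,X_M$ are full.

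**Condition 3.** For some numbering, every child of $Y$ is full.

Conditions 1 and 3 are the cases $m=M$ and $m=0$ of Condition 2.

**Theorem 1.** *Suppose that Condition 1 holds, or Condition 3 holds, or $K=2$ and Condition 2 holds. For every correct source and every $\theta$ with $R(\theta)>0$, there is a continuous path in $\Theta$ from $\theta$ to a global optimum along which $R$ strictly decreases. In particular, there are no traps and no non-global local optima.*

The case of Condition 1 follows from Wettig et al. [2003]. The next theorem shows that no further case can be added.

**Theorem 2.** *For every structure and every $K$ not covered by Theorem 1, and for all ranges of the attributes, some correct source has a trap. If Condition 2 fails, some correct source has an intrinsic trap.*

| Structure | Traps possible, $K=2$ | Traps possible, $K\ge3$ |
|---|---|---|
| Condition 1 or 3 holds | no | no |
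| Only Condition 2 holds | no | yes |
| Condition 2 fails | yes, intrinsic | yes, intrinsic |

**Example 1.** The network $Y\to X_1\leftarrow Z$ of Wettig et al. satisfies Condition 3. Its traps disappear when the model is correct.

**Example 2.** Let $Y$ be a parent of $X_1,X_2,X_3$, and add $X_1\to X_3\leftarrow X_2$. Only Condition 2 holds. A correct model has no traps with two classes, but can have them with three.

**Example 3.** Add one Naive Bayes attribute $Y\to X_2$ to Example 1. Now Condition 2 fails. To see the mechanism, take binary variables. Suppose that $X_1=X_2$ on almost all data, and that on those inputs the class depends on $Z$ alone. The network can express this only by giving $X_1$ and $X_2$ sufficiently large effects that cancel. Either can take the positive sign, and only the rare inputs reveal which choice is right. Changing the choice continuously means passing through zero effects, which spoils the fit on the common inputs.

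The source in Example 3 violates the independences of the network, although its conditional distribution is in the model. Requiring those independences as well does not eliminate traps.

**Theorem 3.** *For every $\varepsilon>0$ there are a network of binary variables, with at most three parents per node, and a positive joint distribution factorizing according to it, such that:*

1. *the true classifier has error probability and expected log-loss below $\varepsilon$;*
2. *there is an intrinsic trap in which every classifier has error probability above $\frac12-\varepsilon$ and expected log-loss above $\ln2-\varepsilon$.*

For these sources, ordinary frequency estimates converge to the true parameters. Continuous ascent of the conditional likelihood, started in the trap, stays near chance level even with unlimited data and under any continuous parametrization of the model.

## 5 Concluding Remarks

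A correct model allows Condition 1 to be weakened, and Theorems 1 and 2 give the exact extent. The role of the number of classes has a geometric explanation. Covered children let us move each posterior along a straight line in log-odds. Full children let us extend a motion along a straight line in probabilities. These lines trace the same curve for two classes, but in general not for three.

Theorem 1 describes the likelihood surface and gives no running time for a particular algorithm. Theorem 3 does not estimate how often a random starting point is trapped. Two questions remain open. We do not know which structures are free of traps for all sources that factorize according to the network. Nor do we know when the traps in the middle row of the table can be made intrinsic.

## A Proofs

### Proof of Theorem 1

Fix $\theta^*$ with $P_{\theta^*}=P^*$.

Under Condition 1, renormalize the factors $\theta_j^{1-t}(\theta_j^*)^t$, $0\le t\le1$. This gives a path from $\theta$ to $\theta^*$ along which all log-odds are affine in $t$. The regret is convex in $t$, positive for $t<1$ and zero at $t=1$. Hence it strictly decreases.

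For the other cases, call a path of parameters of a submodel *straight* if at each input its posterior satisfies

$$P_t(\cdot\mid x)=(1-s_x(t))P_0(\cdot\mid x)+s_x(t)P_1(\cdot\mid x)$$

for some increasing homeomorphism $s_x$ of $[0,1]$. Along a straight path from $\theta$ to $\theta^*$, every nonzero term of $R$ strictly decreases, by convexity of the divergence. We construct such a path one child at a time.

Under Condition 3, begin with no children and interpolate $\theta_0$ linearly. Under Condition 2 with $K=2$, begin with the renormalized path for $X_1,\dots,X_m$. Each $P_t(1\mid x)$ is then constant or strictly monotone, so this path is straight.

Suppose we have a straight path for the first $j-1$ children, and $X_j$ is full. A configuration $u$ of $A_j$ determines the input of that submodel, and hence its posterior $P_t(\cdot\mid u)$ and the weight $s=s_u(t)$. Put

$$q_t(y,v)=(1-s)\,P_0(y\mid u)\,\theta_j(v\mid u,y)+s\,P_1(y\mid u)\,\theta_j^*(v\mid u,y).$$

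Its $y$-marginal is $P_t(y\mid u)$. Thus $q_t(y,v)/P_t(y\mid u)$ defines a continuous path of positive tables from $\theta_j$ to $\theta_j^*$.

The new posterior at $(u,v)$ is $q_t(y\mid v)$. It is a mixture of its two endpoints, with weight

$$\frac{s\,q_1(v)}{(1-s)\,q_0(v)+s\,q_1(v)}$$

on the second. This is an increasing homeomorphism in $s$, so the extended path is straight. ∎

### Proof of Theorem 2

Stages 1–4 construct a fork when Condition 2 fails, which suffices by Proposition 1. Stage 5 treats the remaining case.

**Stage 1: reduction to two classes.** A *gap* consists of functions $f^+,f^-\in C$ agreeing on a nonempty set $\Omega$, an input $x^\circ$, and a number strictly between $f^-(x^\circ)$ and $f^+(x^\circ)$. We require that no $f\in\overline C$ agreeing with them on $\Omega$ takes this value at $x^\circ$. We claim that a gap gives a fork for every $K$.

By Lemma 2, the values that such functions $f$ do take at $x^\circ$ form a closed set. Both $C$ and $\overline C$ are invariant under adding constants and under positive scaling. So we may assume that this set misses $(-\ln K,\ln K)$ and that $f^+(x^\circ)$ and $f^-(x^\circ)$ have opposite signs.

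Turn each of $f^\pm$ into a $K$-class distribution by using it as the log-odds of every class $y\ne0$ against class $0$. Both distributions lie in $\mathcal M$, since the classes $y\ne0$ can use identical tables.

Let $P_n\in\mathcal M$ converge to a distribution $P$ that agrees with them on $\Omega$. For each $y\ne0$, the log-odds of $y$ against $0$ under $P_n$ belong to $C$ and converge to $f^+$ on $\Omega$. Pass to a subsequence along which their values at $x^\circ$ converge in $[-\infty,\infty]$. By Lemma 2, no limit lies in $(-\ln K,\ln K)$.

If all limits are at most $-\ln K$, then $P(0\mid x^\circ)\ge K/(2K-1)>\frac12$. Otherwise $P(0\mid x^\circ)\le1/(K+1)<\frac12$. Our two distributions fall into different cases, so we have a fork.

**Stage 2: adding a child preserves forks.** Let $I$ and $I\cup\{X_j\}$ be closed, and let the submodel of $I$ have a fork. Fix any parents of $X_j$ outside its blanket at $0$. Write the new inputs as $(x,v)$, where $v$ is the value of $X_j$. The new distinguished input will be $(x^\circ,0)$. Let $u^\circ$ be the configuration of $A_j$ at $x^\circ$.

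Whenever distributions $P_n$ of the larger model converge to $P$, we pass to a subsequence along which the corresponding $P_n^I$ converge to some $P'$. By Lemma 1(a),

$$P'(\cdot\mid x)\in\operatorname{conv}\{P(\cdot\mid x,v):v\}. \tag{3}$$

*Suppose that some $x\in\Omega$ also has configuration $u^\circ$.* Extend $P^\pm$ by a uniform table for $X_j$, and let $\Omega'$ consist of all $(x',v)$ with $x'\in\Omega$. If $P$ agrees with the extensions on $\Omega'$, then $P'$ agrees with $P^\pm$ on $\Omega$, by (3).

At the particular input $x$, both $P_n(\cdot\mid x,0)$ and $P_n^I(\cdot\mid x)$ tend to the same positive vector. So the ratios $\theta_j(0\mid u^\circ,y)/\theta_j(0\mid u^\circ,0)$ tend to $1$ along the sequence. Consequently $P(0\mid x^\circ,0)=P'(0\mid x^\circ)\ne\frac12$.

*Suppose that no input in $\Omega$ has configuration $u^\circ$.* Write $p^\pm=P^\pm(\cdot\mid x^\circ)$ and choose a positive probability vector $a$ with $a(0)=\frac12$. For small $\eta>0$, the vectors $b^\pm=p^\pm+\eta(p^\pm-a)$ are positive, and

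$$p^\pm=\frac{b^\pm+\eta a}{1+\eta},\qquad b^-(0)<\tfrac12<b^+(0).$$

By Lemma 1(b), we can choose the table at $u^\circ$ so that the posterior is $b^\pm$ at $(x^\circ,0)$ and $a$ at every $(x^\circ,v)$ with $v\ne0$. Make the rest of the table uniform. Let $\Omega'$ be as before, together with these inputs $(x^\circ,v)$, $v\ne0$.

If $P$ agreed with the extensions on $\Omega'$ and had $P(0\mid x^\circ,0)=\frac12$, then by (3), $P'$ would agree with $P^\pm$ on $\Omega$ and have $P'(0\mid x^\circ)=\frac12$. This is impossible.

By Stages 1 and 2, it suffices to find a gap in one submodel.

**Stage 3: choosing the submodel.** Suppose Condition 2 fails. Take a maximal closed set of children whose submodel satisfies it, and number them $X_1,\dots,X_{j-1}$ accordingly. Add a child $X_j$ so that the set remains closed, and discard the other children. By maximality, $X_j$ is not full, and not all of $X_1,\dots,X_j$ are covered.

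Let $X_\rho$ be the last uncovered child among $X_1,\dots,X_{j-1}$. If there is none, put $\rho=j$. Let $C_<$ be the cone of the first $\rho-1$ children.

Choose a minimal set $D\subseteq A_\rho$ contained in no $F_i$ with $i<\rho$. It is nonempty. For $c\in\{0,1\}^D$, let $\lambda(c)=\pm1$ according to the parity of $c$. If $g$ is a sum of functions of the families $F_0,\dots,F_{\rho-1}$, then, with the variables outside $D$ held fixed,

$$\sum_{c\in\{0,1\}^D}\lambda(c)\,g(c)=0, \tag{4}$$

because each summand of $g$ ignores a variable of $D$. We also have:

$$\text{every function of a proper subset of }D\text{ belongs to }C_<. \tag{5}$$

If $X_1,\dots,X_{\rho-1}$ are covered, (5) follows from minimality and renormalization. Otherwise $X_{\rho-1}$ is full, so $F_{\rho-1}$ contains all earlier families. Then $D$ is a singleton and the function is constant.

**Stage 4: constructing a gap.** Put $\chi(0)=1$ and $\chi(v)=-1$ for $v\ne0$. In each case below we choose a grid of inputs $(z,v)$, where $v$ is the value of one distinguished variable. Variables not mentioned are fixed at $0$. We then choose functions $a(z)$, $h(z)\in\{0,\pm1\}$ and $e(z)\in\{\pm1\}$, and set

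$$f^\pm(z,v)=a(z)\pm4h(z)\big(\chi(v)-e(z)\big). \tag{6}$$

Let $\Omega$ consist of the grid points with $h(z)=0$ or $\chi(v)=e(z)$. Both functions equal $a$ on $\Omega$, and every $z$ occurs in $\Omega$ with at least one $v$.

Let $z^\circ$ have all coordinates equal to $1$, and put $x^\circ=(z^\circ,0)$. We will always have $h(z^\circ)=1$ and $e(z^\circ)=-1$. Thus $f^\pm(x^\circ)=a(z^\circ)\pm8$, and $z^\circ$ occurs in $\Omega\cup\{x^\circ\}$ with every $v$. To obtain a gap we must check that:

- (i) the functions (6) are restrictions of members of $C$;
- (ii) no $f\in\overline C$ equals $a$ on $\Omega\cup\{x^\circ\}$.

***Case A: $\rho=j$.*** Since $X_j$ is not full, some variable $S$ of an earlier family lies outside $A_j$. Let $v\in\{0,1\}$ be its value. Let $z=(c,t)$, where $c\in\{0,1\}^D$ and $t$ is any value of $X_j$.

Choose a maximal $E\subseteq D$ such that $E\cup\{S\}$ lies in some $F_i$ with $i<j$. Put

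$$h=\prod_{k\in E}c_k,\qquad a=-\lambda h,\qquad e=\chi(t).$$

The term $\pm4h\chi(v)$ belongs to $C_<$ by renormalization. The remaining term $h\,(-\lambda\mp4\chi(t))$ has balanced rows in $t$. This proves (i).

For (ii), suppose $f=g(c,v)+r_j(t;c)$ equals $a$ on $\Omega\cup\{x^\circ\}$. Write $g(c,0)-g(c,1)$ as a multilinear polynomial in $c$. The variables of each monomial, together with $S$, lie in an earlier family. The polynomial vanishes wherever $h=0$, so each monomial contains $E$. By maximality of $E$, the polynomial is a multiple of $h$. It also vanishes at $z^\circ$, so it is zero.

Hence $f=a$ on the whole grid. Each row $r_j(\cdot\,;c)$ is then constant and so zero. This gives $g=-\lambda h$, contradicting (4).

***Case B: $\rho<j$.*** The children $T=\{X_\rho,\dots,X_{j-1}\}$ are full, and all but the first are also covered. Hence $A_k=F_{k-1}$ for $\rho<k<j$. By the chain rule, their tables describe an arbitrary positive distribution of $T$ given $A_\rho$ and $Y$. We may therefore treat $T$ as one child, with values $t$, and write (2) as

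$$f=g+r_T+r_j.$$

Here $g$ collects the terms with index below $\rho$, and the rows of $r_T$ are balanced in $t$, weakly so for $f\in\overline C$.

Let $v$ range over all values of $X_j$. Let $z=(c,t)$, with $c\in\{0,1\}^D$ and $t$ arbitrary; in B3 we add one more coordinate. A *cell* is the set of all $z$ giving one configuration of $A_j$. Our $h$ will be constant on cells, so $\pm4h\chi(v)$ can serve as $r_j$. For (i), it remains to write $a\mp4he$ as $g+r_T$ with $g\in C_<$.

For (ii), suppose $f=a$ on $\Omega\cup\{x^\circ\}$. On the cell of $z^\circ$, and on each cell with $h=0$, the row of $r_j$ is constant and hence zero. Therefore

$$g+r_T=a\quad\text{on all these cells}. \tag{7}$$

Since $X_j$ is not full, $A_j$ misses a variable of $A_\rho\cup T$. There are three possibilities.

*B1: some $S\in T$ is not in $A_j$.* Let $h$ be the indicator of the cell of $z^\circ$, and let $\Gamma$ be the set of $c$ occurring in that cell. Put $a=-\lambda\mathbf 1_\Gamma$ and $e=\chi(s)$, where $s$ is the value of $S$.

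As a function of $t$, the expression $a\mp4he$ takes both signs when $c\in\Gamma$ and vanishes otherwise. So (i) holds with $g=0$. For (ii), equation (7) holds on every cell. Since $a$ does not depend on $t$, we get $r_T=0$ and $g=-\lambda\mathbf 1_\Gamma$, contradicting (4).

*B2: $T\subseteq A_j$ and $D\not\subseteq A_j$.* Take $h$, $\Gamma$ and $a$ as in B1, and put $e=-1$. The function $g=\pm2\cdot\mathbf 1_\Gamma$ depends only on $D\cap A_j$, so it belongs to $C_<$ by (5).

For $c\in\Gamma$, the remainder $a\pm4h-g$ equals $a\pm2$ at one value of $t$ and $a\mp2$ at the others. Since $|a|=1$, this row is balanced. For $c\notin\Gamma$ it is zero. This proves (i), and (ii) follows as in B1.

*B3: $T\cup D\subseteq A_j$.* Choose $S\in A_\rho\setminus A_j$ and let $z=(c,s,t)$, where $s\in\{0,1\}$ is its value. Cells are indexed by $(c,t)$. Write $\mathbf 0$ and $\mathbf 1$ for constant configurations. Put $h=1$ on the cell $(\mathbf 1,\mathbf 1)$, $h=-1$ on the cell $(\mathbf 1,\mathbf 0)$, and $h=0$ elsewhere. Put $e=-1$, and let $a=\chi(s)$ for $c=\mathbf 1$ and $a=0$ otherwise.

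The rows of $a\pm4h$ are balanced, so (i) holds with $g=0$. For (ii), equation (7) gives $g(c,s)=0$ for $c\ne\mathbf 1$. By (4), also $g(\mathbf 1,s)=0$ for both values of $s$. Let $b$ be the value of $r_j$ at $v=1$ on the cell $(\mathbf 1,\mathbf 0)$. Then

$$r_T(t;\mathbf 1,s)=\chi(s)\quad(t\ne\mathbf 0),\qquad r_T(\mathbf 0;\mathbf 1,s)=\chi(s)-b.$$

Weak balance requires $b\ge1$ for $s=0$ and $b\le-1$ for $s=1$, a contradiction.

This proves the theorem when Condition 2 fails.

**Stage 5: $K\ge3$ and only Condition 2 holds.** Take a numbering and an $m$ as in Condition 2. Since Condition 1 fails, $m<M$. Since Condition 3 fails, some $S'=X_k$ with $k\le m$ is not full. Choose $S\notin A_k$ in a family preceding $F_k$.

No $F_i$ with $i\le m$ contains both $S$ and $S'$. Indeed, the least such $i$ would exceed $k$, so both variables would lie in $A_i$, and hence in an earlier family. On the other hand, the full child $W=X_{m+1}$ has both as parents.

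For $s,s'\in\{0,1\}$, let $\pi_{ss'}(\theta)$ be the posterior of the submodel $X_1,\dots,X_m$ at $S=s$, $S'=s'$, with all other variables $0$. Its log-odds are additive in $s$ and $s'$. So the vectors $o_{ss'}$ of odds against class $0$ satisfy, coordinatewise,

$$o_{00}\,o_{11}=o_{01}\,o_{10}. \tag{8}$$

Conversely, renormalization realizes every positive solution of (8) by a posterior that depends only on which of $S,S'$ are zero.

Let $\mu(t)$ be the class distribution with odds $(t,\frac52-t,1,\dots,1)$. The odds have constant sum, so $\mu$ is affine in $t$. For $\frac14<\tau<2$, define $P_\tau(\cdot\mid x)$ by this table.

| | $W=0$ | $W\ne0$ |
|---|---|---|
| $S=S'=0$ | $\mu(1/4)$ | $\mu(9/4)$ |
| exactly one of $S,S'$ is $0$ | uniform | uniform |
| $S\ne0$ and $S'\ne0$ | $\mu(\tau)$ | $\mu(9/4)$ |

For $t\in\{\frac12,2\}$ with $t>\tau$, there is a parameter $\theta(\tau,t)$ representing $P_\tau$ with $\pi_{11}=\mu(t)$. To construct it, take $\pi_{00}=\mu(1/t)$ and let $\pi_{01},\pi_{10}$ be uniform, so that (8) holds. Choose the table of $W$ by Lemma 1(b), and make later tables uniform. In particular, taking $t=2$ shows that $P_\tau\in\mathcal M$.

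Let $R_\tau$ be the regret for $P^*=P_\tau$ and uniform $Q$.

*Claim.* If $\tau_n\to\tau\in(\frac14,2)$ and $R_{\tau_n}(\theta_n)\to0$, then every limit point of $\pi_{11}(\theta_n)$ is $\mu(t)$ for some $t\in\{\frac12,2\}$ with $t\ge\tau$.

To prove it, note that $P_{\theta_n}\to P_\tau$, and pass to a subsequence along which all four posteriors converge. By Lemma 1(a), the limits of $\pi_{01}$ and $\pi_{10}$ are uniform. Those of $\pi_{00}$ and $\pi_{11}$ are $\mu(t')$ and $\mu(t)$, with $t'\in[\frac14,\frac94]$ and $t\in[\tau,\frac94]$. Equation (8) gives $tt'=1$ and $(\frac52-t)(\frac52-t')=1$. Hence $t+t'=\frac52$ and $t\in\{\frac12,2\}$.

Now put $\psi(\theta)=\pi_{11}(1)-\pi_{11}(2)$. It is negative when $\pi_{11}=\mu(\frac12)$ and positive when $\pi_{11}=\mu(2)$. By the claim, there is $\kappa>0$ such that $R_\tau\ge\kappa$ on $\{\psi=0\}$ for all $\tau$ sufficiently near $\frac12$.

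For small $\eta>0$, the point $\theta(\frac12-\eta,\frac12)$ has $R_{1/2+\eta}<\kappa$. Its component of $\{R_{1/2+\eta}<\kappa\}$ lies in $\{\psi<0\}$. By the claim with $\tau=\frac12+\eta$, the regret is bounded away from zero there. This component is a trap. ∎

### Proof of Theorem 3

**Stage 1: the source.** The network has a root $Y$ and $n$ disjoint blocks. Each block has five attributes, with arcs

$$U\to V,\qquad Y,Z,U\to X,\qquad Y,X,V\to W.$$

We code $W$ by $\{0,1\}$ and all other variables, including $Y$, by $\pm1$. Put $p=n^{-2/3}$ and let $n\to\infty$, so that $np\to\infty$ and $np^2\to0$.

The roots $Y,Z,U$ are uniform. The other tables are

$$\Pr(V\ne U\mid U)=p,\qquad \Pr(X=ZU\mid Y,Z,U)=p(2+YZ),$$

$$\Pr(W=1\mid Y,X,V)=\tfrac12+pYXV.$$

They are positive for large $n$. Given $Y$, the blocks are independent and identically distributed. Let $J$ be the indicator of the common event $X=-ZU$.

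Given $Y$, the sum of $Z(1-J)$ over the blocks has mean $npY$ and variance at most $2np$. By Chebyshev's inequality, its sign has error probability at most $2/(np)$. So the Bayes error tends to zero. By Fano's inequality, so does the optimal log-loss. This proves the first assertion.

**Stage 2: a candidate.** Let $\sigma(t)=1/(1+e^{-t})$. The expected log-likelihood of log-odds $f$ is

$$\ell(f)=\mathbb E\ln\sigma(Yf)=-\ln2+\tfrac12\mathbb E[Yf]-\mathbb E\ln\cosh(f/2). \tag{9}$$

In each block put $\xi=ZJ$ and $\zeta=XVW$. We have $XU=Z(1-2J)$, and $UV$ is independent of $(Y,Z,U,X)$. Hence

$$\mathbb E[Y\xi]=-p,\qquad\mathbb E[YXU]=2p,\qquad\mathbb E[Y\zeta]=2p-2p^2,$$

$$\mathbb E\xi^2\to1,\qquad\mathbb E[\xi\zeta]\to-\tfrac12,\qquad\mathbb E\zeta^2\to\tfrac12.$$

For fixed $a,b$, let $f_{a,b}=p\sum_{\text{blocks}}(a\xi+b\zeta)$. Given $Y$, its summands are independent, are $O(p)$, and have mean $O(p^2)$. Therefore

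$$\mathbb Ef_{a,b}^2=np^2\big(a^2-ab+\tfrac12b^2+o(1)\big),\qquad\mathbb Ef_{a,b}^4=O(n^2p^4).$$

Using $|\ln\cosh(t/2)-t^2/8|\le t^4/192$ in (9), we obtain

$$\frac{\ell(f_{a,b})+\ln2}{np^2}\ \longrightarrow\ \frac{2b-a}{2}-\frac{a^2-ab+b^2/2}{8}.$$

The limit is strictly concave, with maximizer $(4,12)$. Pointwise convergence of finite concave functions is uniform on compact sets. So for large $n$ the left side has a maximizer $(a_n,b_n)$, and $(a_n,b_n)\to(4,12)$.

Put $f^\circ=f_{a_n,b_n}$. Each row of $\xi$ as a function of $X$, and of $\zeta$ as a function of $W$, has a zero entry. Thus $f^\circ\in\overline C$.

**Stage 3: the derivative at $f^\circ$.** Let $\Delta=Y\sigma(-Yf^\circ)$. The derivative of $\ell$ at $f^\circ$ in a direction $d$ is $\mathbb E[\Delta d]$. Optimality of $(a_n,b_n)$ and symmetry between blocks give, in every block,

$$\mathbb E[\Delta ZJ]=0,\qquad\mathbb E[\Delta XVW]=0. \tag{10}$$

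The source has two further symmetries. Negating $Y$ together with every $Z$ and $X$ negates $\Delta$. Negating $U,V,X$ in one block preserves $\Delta$. Both preserve $J$ and $W$. With (10), they give $\mathbb E\Delta=0$ and

$$\mathbb E[\Delta;\,Z=z,U=u,J=i]=\tfrac14\gamma_1\,z\,(1-i), \tag{11}$$

$$\mathbb E[\Delta;\,X=x,V=v,W=w]=\tfrac14\gamma_2\,xv\,(1-w). \tag{12}$$

Here a semicolon restricts the expectation to an event, $\gamma_1=\mathbb E[\Delta Z(1-J)]$, and $\gamma_2=\mathbb E[\Delta XV]$.

We show that both constants are positive. Given $Y$ and all values in one block, the conditional expectation of $|f^\circ|$ is $o(1)$, uniformly in those values. The conditional expectation of $\sigma(-Yf^\circ)$ is therefore $\frac12+o(1)$. Since $\Pr(J=0)=2p$ and $\Pr(V\ne U)=p$,

$$\gamma_1=\tfrac12\mathbb E[YZ(1-J)]+o(p)=\tfrac p2+o(p),$$

$$\mathbb E[\Delta XU;\,V\ne U]=\tfrac p2\,\mathbb E[YXU]+o(p)=o(p).$$

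By (10), $\mathbb E[\Delta XU]=\gamma_1$. Hence

$$\gamma_2=\mathbb E[\Delta XU]-2\,\mathbb E[\Delta XU;\,V\ne U]=\tfrac p2+o(p).$$

So $\gamma_1,\gamma_2>0$ for large $n$.

**Stage 4: local optimality.** Let $f\in\overline C$ satisfy $\|f-f^\circ\|_\infty\le p/2$. Take any representation (2) with weakly balanced rows. Its term $r_0$ is constant. Let $r_X,r_W$ be the terms of one block.

Changing $w$ alone shows that $r_W(1;x,v)-r_W(0;x,v)$ is within $p$ of $b_np\,xv$. For large $n$, weak balance gives

$$xv\;r_W(0;x,v)\le0. \tag{13}$$

Changing $v$ alone at $w=0$ shows that $r_W(0;x,1)$ and $r_W(0;x,-1)$ differ by at most $p$. By (13), one is nonnegative and the other nonpositive. So each has absolute value at most $p$.

Changing $x$ alone at $w=0$ now shows that $r_X(-zu;z,u)-r_X(zu;z,u)$ is within $3p$ of $a_np\,z$. Since $a_n>3$ for large $n$, weak balance gives

$$z\;r_X(zu;z,u)\le0. \tag{14}$$

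Combining (11)–(14) yields

$$\mathbb E[\Delta f]=\frac14\sum_{\text{blocks}}\Big(\gamma_1\sum_{z,u}z\,r_X(zu;z,u)+\gamma_2\sum_{x,v}xv\,r_W(0;x,v)\Big)\le0.$$

By (10), $\mathbb E[\Delta f^\circ]=0$. The source is positive, so $\ell$ is strictly concave as a function of $f$. It follows that $\ell(f)<\ell(f^\circ)$ unless $f=f^\circ$.

**Stage 5: the trap.** By compactness, there is $\kappa>R(f^\circ)$ such that $R\ge\kappa$ at all points of $\overline C$ at distance $p/2$ from $f^\circ$. Choose a point of $C$ nearer than this to $f^\circ$, with regret below $\kappa$. Its component of $\{f\in C:R(f)<\kappa\}$ stays within distance $p/2$ of $f^\circ$.

Every $f$ in this component has $\mathbb E|f|=o(1)$, uniformly. By (9), its log-loss is at least $\ln2-o(1)$. The optimal log-loss tends to zero, so the component is an intrinsic trap.

Finally, given $Y$, the variable $Yf^\circ/p$ is a sum of $n$ independent, uniformly bounded terms. Each has mean $O(p)$ and variance tending to $4^2-4\cdot12+12^2/2=40$. Since $p\sqrt n\to0$, the central limit theorem shows that $Yf^\circ/(p\sqrt n)$ converges in distribution to $N(0,40)$. Every classifier in the trap therefore errs with probability at least

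$$\Pr(Yf^\circ<-p/2)\ \longrightarrow\ \tfrac12.$$

Taking $n$ sufficiently large completes the proof. ∎
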